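# The log-Sobolev inequality for polynomial interactions: a critical degree, and undecidability above it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weakly coupled $\mathbb R^m$-valued spins on $\mathbb Z^d$, with a regular phase of order $p\ge2$, such as $|x|^p$, and nonnegative polynomial nearest neighbour interactions of even degree $r$. The Gibbs measure obtained from zero boundary conditions always has exponentially decaying correlations. We show that the critical degree for its log-Sobolev inequality is $p+2$. For $r\le p+2$ the inequality always holds. For $r>p+2$ even the spectral gap inequality can fail at all small couplings. The worst relaxation time in a cube of $N$ sites is then $\exp\{(\log N)^{(r-2)/p+o(1)}\}$, and it is attained with $m=3$. Moreover, for $d\ge2$ and each fixed $r>p+2$, with $m$ part of the input, no algorithm decides which interactions satisfy either inequality at weak coupling.

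## 1. Introduction

The log-Sobolev inequality is a standard route to exponential convergence to equilibrium for lattice spin systems, and it is usually expected to hold when the coupling is weak. For compact spins, Stroock and Zegarlinski [SZ] showed that it is equivalent to a mixing condition. For unbounded spins with interactions of quadratic type it was proved by Zegarlinski [Z], Bodineau and Helffer [BH], Ledoux [L] and Otto and Reznikoff [OR], among others. Yoshida [Yo] established the equivalence with mixing in that setting.

Interactions of higher order were treated by Inglis and Papageorgiou [IP] and by Konstantopoulos and Papageorgiou [KP], for spins in nilpotent Lie groups. Both works require a phase of order $p$ to dominate the squared gradient of the interaction. For a polynomial of degree $r$ this means $r\le(p+2)/2$. Bou Dagher, Qiu, Zegarlinski and Zhang [BQZZ] obtained spectral gap inequalities from weak U-bounds on that gradient. All these conditions are sufficient ones.

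We ask whether they can be completed to a criterion. Given the phase and a nonnegative polynomial interaction, can one tell whether the inequality holds at weak coupling? For Euclidean spins we show that the answer changes at degree $p+2$, twice the degree allowed in [KP]. Up to that degree no condition is needed. Above it the problem is undecidable, if $d\ge2$ and the number of spin components is unrestricted.

The obstruction is not a phase transition, since the cluster expansion converges in all our examples. It consists of *traps*: finite configurations of large spins, of size $M$, on which the interaction vanishes. At coupling $J$, a trap costs about $M^p$ per site but can be surrounded by a barrier of height $JM^{r-2}$. Rare regions slow down disordered magnets in a similar way, see Cesi, Maes and Martinelli [CMM], but here there is no disorder. Undecidability of a spectral gap was proved for quantum Hamiltonians by Cubitt, Perez-Garcia and Wolf [CPW]. Like them we use tilings, but our systems are classical and arbitrarily weakly coupled.

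The proof also needs a sufficient condition that involves no estimate uniform in the boundary conditions. For this we use a bond representation of Edwards–Sokal type [ES] and a spin/edge factorization of entropy in the sense of [BCPSV]. We prove the factorization by the field dynamics and localization method of [CFYZ, CE]; a version for edges appears in [CJMYZ]. On single clusters we use the U-bound method of Hebisch and Zegarlinski [HZ].

### 1.1 General framework

The spin space is $\mathbb R^m$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. A bond is a pair $b=(i,i+e_k)$, and its interaction is $V_b(x)=V_k(x_i,x_{i+e_k})$. For finite $\Lambda\subset\mathbb Z^d$ and $0<J\le1$, the measure $\mathbb E^{\Lambda,\omega}$ has density proportional to $e^{-H^{\Lambda,\omega}}$, where
$$H^{\Lambda,\omega}(x)=\sum_{i\in\Lambda}\varphi(x_i)+J\sum_{b\cap\Lambda\ne\emptyset}V_b(x),\qquad x=\omega\text{ outside }\Lambda .$$
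We write $\nu_\Lambda=\mathbb E^{\Lambda,0}$. Under the assumptions of Section 2 and for small $J$, these measures converge to a translation invariant Gibbs measure $\nu$ with exponentially decaying correlations (Lemma 3.1). This is the Gibbs measure that we study.

The log-Sobolev and spectral gap inequalities for $\nu$ are
$$\operatorname{Ent}_\nu f^2:=\nu\Big(f^2\log\frac{f^2}{\nu f^2}\Big)\le\mathfrak C\,\nu|\nabla f|^2,\qquad \operatorname{Var}_\nu f\le\mathfrak C\,\nu|\nabla f|^2 .$$
The first implies the second. Test functions are bounded, Lipschitz and depend on finitely many spins.

Let $P_t$ be the Langevin semigroup of the form $\nu_\Lambda|\nabla f|^2$. We measure relaxation by
$$T(\Lambda)=\inf\{t:\operatorname{Var}_{\nu_\Lambda}(P_tf)\le1/10\text{ whenever }0\le f\le1\}.$$
The positive constants $c,C$ may depend on $d,m,r,\varphi$ and the $V_k$. They never depend on $J$, on the volume, or on the parameter $q$ and the cluster $\gamma$ introduced below.

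### 1.2 Wang tiles

A Wang tile is a unit square with coloured sides. A finite set $\mathcal T$ of tiles *tiles a white rectangle* if some rectangle can be filled with translates of them so that adjacent sides have equal colours and the outer boundary is white. It is undecidable whether a given $\mathcal T$ has this property. See Yang [Ya, Lemma 3.2], whose larger tiles can be cut into unit squares using new colours.

## 2. Assumptions and main results

**Assumption on the phase.** The function $\varphi$ is $C^1$ and, for some real $p\ge2$,
$$|\nabla\varphi(x)|\le C\langle x\rangle^{p-1},\qquad x\cdot\nabla\varphi(x)\ge c|x|^p-C. \tag{2.1}$$
After adding a constant, we have $\varphi\ge1$ and $c\langle x\rangle^p\le\varphi\le C\langle x\rangle^p$.

**Assumption on the interaction.** For some even $r\ge2$,
$$V_1,\dots,V_d\text{ are nonnegative polynomials on }\mathbb R^{2m}\text{ of degree at most }r. \tag{2.2}$$
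They need not be equal to each other, nor symmetric in the two spins. Both assumptions are in force throughout. "For small $J$" means for all $0<J\le J_0$, where $J_0$ depends on the model.

**Theorem 2.1.** *Let $d\ge1$ and $\alpha=(r-2)/p$.*

*(a) If $r\le p+2$, then for small $J$ the measure $\nu$ and all the $\nu_\Lambda$ satisfy the log-Sobolev inequality with a common constant.*

*(b) If $r>p+2$, then for small $J$ and $|\Lambda|\ge2$,*
$$T(\Lambda)\le\exp\{C(\log|\Lambda|)^\alpha\}.$$

*(c) If $r>p+2$ and $m\ge3$, there is an interaction of degree $r$ such that, for small $J$, $\nu$ satisfies no spectral gap inequality and all sufficiently large cubes (depending on $J$) satisfy*
$$T(\Lambda)\ge\exp\Big\{cJ\Big(\frac{\log|\Lambda|}{\log\log|\Lambda|}\Big)^\alpha\Big\}. \tag{2.3}$$

Above the critical degree, the best and the worst behaviour cannot be told apart.

**Theorem 2.2.** *Fix $d\ge2$, $p\ge2$ and an even $r>p+2$. From a finite set $\mathcal T$ of Wang tiles one can compute an integer $m$ and polynomials $V_1,\dots,V_d$ with integer coefficients, satisfying (2.2), such that for every phase satisfying (2.1):*

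*(a) if $\mathcal T$ tiles no white rectangle, then for small $J$ the measure $\nu$ and all the $\nu_\Lambda$ satisfy the log-Sobolev inequality with a common constant;*

*(b) if $\mathcal T$ tiles a white rectangle, then for small $J$ the measure $\nu$ satisfies no spectral gap inequality, and (2.3) holds for large cubes.*

*In particular, for $\varphi=|x|^p$ no algorithm with input $(m,V_1,\dots,V_d)$ decides whether $\nu$ satisfies the log-Sobolev inequality for small $J$. The same is true of the spectral gap inequality.*

### 2.1 The case of real spins

The critical degree is already visible with one component.

**Theorem 2.3.** *Let $m=1$, $d\ge2$, $r\ge8$, and let every $V_k$ equal*
$$x^2y^2(y-x-1)^2(y-2x)^2(x^2+y^2)^{(r-8)/2}. \tag{2.4}$$
*For small $J$, $\nu$ satisfies the log-Sobolev inequality if $p\ge r-2$, and no spectral gap inequality if $p<r-2$. If $p<6$, the spectral gap inequality also fails for small $J$ for the symmetric interaction*
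$$x^2y^2\big((x-y)^2-1\big)^2(y-2x)^2(x-2y)^2. \tag{2.5}$$

Thus every sufficiently small positive multiple of (2.5) destroys the spectral gap of independent Gaussian spins.

The paper is organized as follows. Section 3 reduces entropy and variance to random clusters, and Section 4 proves coercive inequalities on one cluster. Section 5 combines them into a sufficient condition and proves Theorem 2.1(a) and (b). Section 6 treats traps and proves part (c). Theorems 2.2 and 2.3 are proved in Sections 7 and 8.

## 3. A bond representation and convergence to the Gibbs measure

Let $U(x)=A\langle x\rangle^r$, with $A$ so large that for every bond $b=(i,j)$
$$G_b:=U(x_i)+U(x_j)-V_b\ge\langle x_i\rangle^r+\langle x_j\rangle^r .$$
Fix $\Lambda$, let $E$ be the set of bonds inside it, and let $q\in[0,1]$. Sample $x$ from $\nu_\Lambda$. Then open the bonds of $E$ independently, with probabilities
$$\theta_b(x)=1-(1-q)e^{-JG_b(x)}\le(q+J)\,G_b(x). \tag{3.1}$$
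Let $\eta_q$ be the set of open bonds, and let $\mathbf P,\mathbf E$ refer to the joint law.

A *cluster* is a connected component of $(\Lambda,\eta_q)$, possibly a single site. The cluster containing $i$ is $\gamma(i)$. For a connected graph $\gamma$ we write $|\gamma|$ for the number of its bonds, $n(\gamma)\le|\gamma|+1$ for the number of its sites, and $\Phi_\gamma=\sum_{i\in\gamma}\varphi(x_i)$. At most $C^\ell$ connected graphs with $\ell$ bonds contain a given site.

Let $q\le1/2$. Let $\mu_i$ be the probability measure with density proportional to
$$\exp\Big\{-\varphi(x_i)-J\deg_E(i)\,U(x_i)-J\sum_{b\ni i,\ b\notin E}V_b\Big\},$$
and put
$$\mathsf w_\gamma(dx)=\prod_{b\in\gamma}\frac{\theta_be^{JG_b}}{1-q}\prod_{i\in\gamma}\mu_i(dx_i),\qquad w(\gamma)=\int\mathsf w_\gamma,\qquad \pi_\gamma=\frac{\mathsf w_\gamma}{w(\gamma)} .$$
The law of $(x,\eta_q)$ is proportional to the product of $\mathsf w_\gamma$ over the clusters. Hence, given $\eta_q$, the spins have law $\bigotimes_\gamma\pi_\gamma$. The clusters with at least one bond form a gas of vertex-disjoint polymers with activities $w(\gamma)$. In particular $\mathbf P(\gamma\text{ is a cluster})\le w(\gamma)$.

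The factors $e^{JG_b}$ are absorbed by the terms $U$ in the $\mu_i$, whose normalizations are bounded below. Also $\prod_{b\in\gamma}G_b\le C^{|\gamma|}\prod_{i\in\gamma}\langle x_i\rangle^{2dr}$. So (3.1) gives
$$\int e^{\Phi_\gamma/2}\,\mathsf w_\gamma\le C\big(C(q+J)\big)^{|\gamma|}. \tag{3.2}$$
Summing over $\gamma\ni i$, we get, when $q+J$ is small,
$$\nu_\Lambda e^{\varphi(x_i)/2}\le\mathbf E\,e^{\Phi_{\gamma(i)}/2}\le C. \tag{3.3}$$
These bounds are unchanged if some of the $V_b$ are replaced by zero.

We use the following form of the cluster expansion ([KoP], [FV, Chapter 5]). There is $\varepsilon_0=\varepsilon_0(d)>0$ such that, if $0\le w(\gamma)\le\varepsilon_0^{|\gamma|}$, the polymer partition function $\Xi$ satisfies
$$\log\Xi=\sum_{\mathcal C}\mathfrak a(\mathcal C),\qquad \sum_{\mathcal C\ni i}|\mathfrak a(\mathcal C)|\,e^{\|\mathcal C\|}\le1\quad\text{for every site }i. \tag{3.4}$$
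Here $\mathcal C$ runs over finite multisets of polymers with connected union, $\|\mathcal C\|=\sum_{\gamma\in\mathcal C}|\gamma|$, and $\mathfrak a(\mathcal C)$ is $\prod_{\gamma\in\mathcal C}w(\gamma)$ times a combinatorial coefficient.

**Lemma 3.1.** *For small $J$ there is a translation invariant Gibbs measure $\nu$ such that $\nu_\Lambda g\to\nu g$ as $\Lambda\uparrow\mathbb Z^d$, for all bounded measurable local $g$. Covariances of such functions decay exponentially.*

*Proof.* This is the usual consequence of (3.4), with $q=0$. If $g$ depends on the spins in $D$, then
$$\nu_\Lambda g=\sum_\Gamma\frac{\Xi_\Gamma}{\Xi}\int g\prod_{\gamma\in\Gamma}\mathsf w_\gamma .$$
Here $\Gamma$ runs over the possible families of clusters meeting $D$, and $\Xi_\Gamma$ is the partition function of the polymers avoiding $\Gamma$. The ratio is at most one and equals $\exp\{-\sum_{\mathcal C\text{ meets }\Gamma}\mathfrak a(\mathcal C)\}$. It therefore has a limit independent of the exhaustion. By (3.2) and dominated convergence, $\nu_\Lambda g$ converges to a translation invariant limit. This limit is a Gibbs measure because $\mathbb E^{D',\bullet}g$ is bounded and local for finite $D'$.

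For two functions at distance $\ell$, the families with more than $\ell/4$ bonds contribute an exponentially small amount. For the remaining families the integral factorizes, and by (3.4) so does the ratio, up to an exponentially small error. ∎

**Lemma 3.2.** *There is $c>0$ such that, for $0<q\le1/2$, $J\le cq$ and bounded $F=F(x)\ge0$,*
$$\operatorname{Ent}_{\nu_\Lambda}F\le q^{-8}\,\mathbf E\operatorname{Ent}(F\mid\eta_q).$$
*The same inequality holds with variance in place of entropy.*

*Proof.* Let $\sigma=\eta_0$, take independent exponential times $\tau_b$ of mean one, and set $S_t=\sigma\cup\{b:\tau_b>t\}$. Then $S_0=E$, and $(x,S_t)$ has the law of $(x,\eta_{e^{-t}})$.

Given $(S_s)_{s\le t}$, the law $\mathbf P_t$ of $(x,\sigma)$ is its original law reweighted by $\mathbf 1_{\{\sigma\subset S_t\}}e^{t|\sigma|}$. It depends on the history only through $S_t$. For $t\le\log(1/q)$, (3.2) shows that under $\mathbf P_t$ the set $\sigma$ is a polymer gas with activities at most $(CJ/q)^{|\gamma|}$. Choose $c$ so that $eCJ/q\le\varepsilon_0$ and $\beta_b:=\mathbf P_t(b\notin\sigma)\ge1/2$.

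Identify $\sigma$ with its indicator vector. We claim that
$$\log\mathbf E_te^{\lambda\cdot(\sigma-\mathbf E_t\sigma)}\le|\lambda|^2,\qquad\lambda\in\mathbb R^E. \tag{3.5}$$
Suppose first that all $|\lambda_b|\le1$. Tilting by $s\lambda$, with $0\le s\le1$, multiplies the activities by at most $e^{|\gamma|}$. By (3.4) for the tilted activities, the second derivative of $\log\Xi$ in $s$ is at most
$$\sum_{\mathcal C}|\mathfrak a(\mathcal C)|\,\|\mathcal C\|^2\max_{b\in\mathcal C}\lambda_b^2\le|\lambda|^2 .$$
This gives (3.5) for such $\lambda$. In general, a coordinate with $|\lambda_b|>1$ adds at most $|\lambda_b|\le\lambda_b^2$ to the exponent, and the claim follows.

We may assume that $F$ is bounded away from zero. Put $M_t=\mathbf E_tF$ and $\tilde\beta_b=\mathbf E_t(F\mathbf 1_{\{b\notin\sigma\}})/M_t$. The entropy inequality and (3.5), with $\lambda=(\beta-\tilde\beta)/2$, give
$$M_t\sum_b(\tilde\beta_b-\beta_b)^2\le4\operatorname{Ent}(F\mid S_t).$$
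A bond $b$ leaves $S_t$ at rate $\beta_b$, and the martingale $M_t$ is then multiplied by $\tilde\beta_b/\beta_b$. Therefore $\mathcal D(t)=\mathbf E\operatorname{Ent}(F\mid S_t)=\mathbf E(F\log F)-\mathbf E(M_t\log M_t)$ satisfies
$$-\mathcal D'(t)=\mathbf E\,M_t\sum_{b\in S_t}\Big(\tilde\beta_b\log\frac{\tilde\beta_b}{\beta_b}-\tilde\beta_b+\beta_b\Big)\le\mathbf E\,M_t\sum_b\frac{(\tilde\beta_b-\beta_b)^2}{\beta_b}\le8\mathcal D(t).$$
Integrate up to $t=\log(1/q)$. For the variance, take $F=1+\varepsilon f$ and let $\varepsilon\to0$. ∎

## 4. Coercive inequalities for a single cluster

Write $Xg=x\cdot\nabla g$ for the radial derivative in all the variables of $g$. Call $\psi:\mathbb R^m\to[0,\infty)$ a *radial bound* if it is continuous, positively homogeneous of degree at least one, and
$$XV_k(x,y)\ge V_k(x,y)-C\big(1+\psi(x)+\psi(y)\big),\qquad 1\le k\le d. \tag{4.1}$$
The next lemma is the origin of the number $p+2$.

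**Lemma 4.1.** *The function $\psi(x)=|x|^{\max(r-2,\,p)}$ is always a radial bound.*

*Proof.* We use Glaeser's argument for nonnegative functions. Let $V=V_k$, $|v|\ge1$ and $h(s)=s^rV\big(v/(s|v|)\big)$. Since $r$ is even, $h$ is a nonnegative polynomial on $\mathbb R$. Its coefficients are bounded uniformly in $v$, so $|h'|,|h''|\le C_0$ on $[-2,2]$. For $|s|\le1$, Taylor's formula gives
$$0\le h\big(s-h'(s)/C_0\big)\le h(s)-h'(s)^2/(2C_0).$$
At $s=1/|v|$ we have $h=s^rV(v)$ and $h'=s^{r-1}(rV-XV)(v)$. Hence
$$|rV-XV|\le C|v|^{r/2-1}V^{1/2}\le V+C|v|^{r-2}.$$
This proves (4.1) for $|v|\ge1$. On the unit ball it is trivial. ∎

Fix $q\le1/2$ and a cluster $\gamma$ with $n$ sites, and drop it from the notation. The density of $\pi=\pi_\gamma$ is proportional to $e^{-H}$, where $H=\Phi+JI+R$ and
$$I=\sum_{b\in\gamma}V_b+\sum_{b\notin E,\ b\cap\gamma\ne\emptyset}V_b+\sum_{i\in\gamma}\big(\deg_E(i)-\deg_\gamma(i)\big)U(x_i),\qquad R=-\sum_{b\in\gamma}\log\frac{\theta_b(x)}{\theta_b(0)} .$$
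For $b=(i,j)$,
$$|\nabla\log\theta_b|\le\frac{JG_b}{e^{JG_b}-1}\,\frac{|\nabla G_b|}{G_b}\le\frac C{\langle x_i\rangle+\langle x_j\rangle}.$$
Consequently, uniformly in $q$ and $J$,
$$|\nabla_iR|\le C,\qquad|XR|\le Cn,\qquad|R|\le C\sum_{i\in\gamma}\log(2+|x_i|)\le\tfrac12\Phi+Cn. \tag{4.2}$$

Given a radial bound, put $\Psi=\sum_{i\in\gamma}\psi(x_i)$. Let $a(f)$ be the Lebesgue average of $f$ over $B=\{|x_i|\le1\text{ for all }i\in\gamma\}$. We first prove a local Poincaré inequality.

**Lemma 4.2.** *For $L\ge1$ and $L'\ge0$,*
$$\pi\big[(f-a(f))^2;\ \Phi\le L,\ J\Psi\le L'\big]\le e^{C(L+L')}\,\pi\big[|\nabla f|^2;\ \Phi\le CL\big].$$

*Proof.* We may assume $n\le L$, since $\Phi\ge n$. Split the set on the left into pieces $A_k$ according to the integers $k_i=\lceil\log_+|x_i|\rceil$. As $\sum k_i\le CL$, there are at most $e^{CL}$ pieces.

Fix one piece. Let $l_i$ be the maximum of $k_j$ over $i$ and its neighbours in $\gamma$, so that $\sum l_i\le CL$. Define
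$$x_i(s)=e^{-\min(s,l_i)}x_i,\qquad0\le s\le l:=\max_il_i .$$
Then $x(l)\in B$ for $x\in A_k$.

Consider a bond $b=(i,j)$ of $\gamma$. For $s<\min(l_i,l_j)$ both spins contract, and (4.1) gives
$$\frac d{ds}V_b(x(s))\le C\big(1+e^{-s}\psi(x_i)+e^{-s}\psi(x_j)\big).$$
At later times both spins lie in the unit ball, because $\min(l_i,l_j)\ge\max(k_i,k_j)$. So for all $s$,
$$V_b(x(s))\le V_b(x)+C\big(1+l_i+\psi(x_i)+\psi(x_j)\big).$$
The same holds for a bond leaving $\Lambda$, whose other spin is zero. The terms $U$ decrease along the path, and $\Phi$ and $|R|$ stay below $CL$. Thus $H(x(s))\le H(x)+C(L+L')$.

The linear map $x\mapsto x(s)$ has Jacobian at least $e^{-CL}$, and $|\dot x(s)|^2\le CL$. The Cauchy–Schwarz inequality and a change of variables give
$$\int_{A_k}\big(f(x)-f(x(l))\big)^2e^{-H}dx\le e^{C(L+L')}\int_{\Phi\le CL}|\nabla f|^2e^{-H}dx .$$
Lebesgue measure on $B$ has a Poincaré constant independent of $n$, by tensorization. Also $H\ge-Cn$ everywhere, and $H,\Phi\le Cn$ on $B$. Hence
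$$\int_{A_k}\big(f(x(l))-a(f)\big)^2e^{-H}dx\le e^{CL}\int_B(f-a(f))^2dx\le e^{CL}\int_B|\nabla f|^2e^{-H}dx .$$
Add the two bounds and sum over the pieces. ∎

For the entropy we need the following condition on the radial bound. It concerns whole configurations, and this is what will allow it to detect tilings.

**Condition (C).** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every finite $D$ and every configuration $x$ vanishing outside $D$,
$$\sum_{i\in D}\psi(x_i)\le\varepsilon\sum_{b\cap D\ne\emptyset}V_b(x)+C_\varepsilon\sum_{i\in D}\varphi(x_i).$$

**Lemma 4.3.** *If some radial bound satisfies (C), then for small $J$, uniformly in $q\le1/2$ and $\gamma$,*
$$\operatorname{Ent}_\pi f^2\le C\,\pi|\nabla f|^2+e^{Cn}\,\pi\big[|\nabla f|^2;\ \Phi\le Cn\big].$$

*Proof.* Put $K=\Phi+JI\ge n$. Apply (C) to the spins of $\gamma$, extended by zero. Since $V_b\le U(x_i)+U(x_j)$ and $U(0)\le U$, we obtain
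$$\Psi\le2\varepsilon I+C_\varepsilon\Phi. \tag{4.3}$$
By (2.1), (4.1), (4.2) and $XU\ge U-C$,
$$XH\ge c\Phi+JI-CJ\Psi-Cn.$$
Choosing first $\varepsilon$ and then $J_0$ small, we get $XH\ge cK-Cn$.

Integration by parts gives $\pi(f^2XH)=2\pi(fXf)+mn\,\pi f^2$. Since $|Xf|^2\le CK|\nabla f|^2$, it follows that $\pi(f^2K)\le C\pi|\nabla f|^2+C_1n\,\pi f^2$. The part of the last term where $K>2C_1n$ can be absorbed on the left, so
$$\pi(f^2K)\le C\pi|\nabla f|^2+Cn\,\pi[f^2;\ K\le Cn]. \tag{4.4}$$

Next we show that
$$\operatorname{Ent}_\pi f^2\le\pi|\nabla f|^2+C\pi(f^2K). \tag{4.5}$$
Normalize $\pi f^2=1$, and let $\rho$ be the Lebesgue density of $f^2\pi$. Let $s$ be a real coordinate of some spin $x_i$, and let $\rho_s$ be its conditional density given all the other coordinates. With $t=\max(p,r)$ we have $|\partial_sH|\le A_s\langle s\rangle^t$. Here $A_s=C\prod\langle s'\rangle^t$, the product being over the other coordinates of $x_i$ and those of its neighbours in $\gamma$. Put
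$$\mathcal I_s=\frac{\int(\partial_sf)^2e^{-H}ds}{\int f^2e^{-H}ds}.$$
Then
$$\sup_s\langle s\rangle^{-t}\rho_s\le\int\big|\partial_s(\langle s\rangle^{-t}\rho_s)\big|\,ds\le t+1+A_s+\mathcal I_s,$$
and therefore $\log\rho_s\le\mathcal I_s+\log(t+1+A_s)+t\log\langle s\rangle$. Conditioning reduces differential entropy, so the chain rule gives
$$\int\rho\log\rho\le\sum_s\int\rho\log\rho_s\le\pi|\nabla f|^2+C\pi(f^2\Phi).$$
Now $\operatorname{Ent}_\pi f^2=\int\rho\log\rho+\pi(f^2H)+\log\int e^{-H}dx$. By (4.2), $\Phi/2-Cn\le H\le CK$, and (4.5) follows.

Rothaus' lemma [BGL, Lemma 5.1.4] states that, for any constant $a$,
$$\operatorname{Ent}_\pi f^2\le\operatorname{Ent}_\pi(f-a)^2+2\pi(f-a)^2.$$
Take $a=a(f)$, and apply (4.5) and (4.4) to $f-a$. On $\{K\le Cn\}$ we have $\Phi\le Cn$ and, by (4.3), $J\Psi\le Cn$. Lemma 4.2 completes the proof. ∎

## 5. The log-Sobolev inequality for the Gibbs measure

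**Proposition 5.1.** *If some radial bound satisfies (C), then for small $J$ the measure $\nu$ and all the $\nu_\Lambda$ satisfy the log-Sobolev inequality with a common constant.*

*Proof.* By Lemma 3.2, tensorization of entropy over the clusters, and Lemma 4.3,
$$\operatorname{Ent}_{\nu_\Lambda}f^2\le q^{-8}\sum_i\nu_\Lambda\Big[|\nabla_if|^2\Big(C+\sum_{\gamma\ni i}e^{Cn(\gamma)}\mathbf 1_{\{\Phi_\gamma\le Cn(\gamma)\}}\mathbf P(\gamma(i)=\gamma\mid x)\Big)\Big].$$
When $\Phi_\gamma\le Cn(\gamma)$, (3.1) gives
$$\mathbf P(\gamma(i)=\gamma\mid x)\le(q+J)^{|\gamma|}\prod_{b\in\gamma}G_b\le(q+J)^{|\gamma|}e^{C\Phi_\gamma}\le(q+J)^{|\gamma|}e^{Cn(\gamma)}.$$
The inner sum is thus at most $C\sum_{\ell\ge0}(C(q+J))^\ell$. No constant depends on $q$ or $J$, so we may fix $q$ small and then take $J_0\le cq$. The inequality passes to $\nu$ by Lemma 3.1. ∎

*Proof of Theorem 2.1(a).* By Lemma 4.1, $|x|^p$ is a radial bound. It satisfies (C) because $|x|^p\le C\varphi$. ∎

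*Proof of Theorem 2.1(b).* Now $\psi=|x|^{r-2}$ is a radial bound, and $\Psi\le C\Phi^\alpha$ since $\alpha>1$. For $0\le f\le1$ and $L\ge1$, Lemma 4.2 gives
$$\operatorname{Var}_\pi f\le e^{CL^\alpha}\pi|\nabla f|^2+\pi(\Phi>L).$$
Fix $q$ small. Lemma 3.2, tensorization and (3.3) yield a weak Poincaré inequality in the sense of Röckner and Wang [RW]:
$$\operatorname{Var}_{\nu_\Lambda}f\le e^{CL^\alpha}\nu_\Lambda|\nabla f|^2+C|\Lambda|e^{-L/2}.$$
By approximation it holds for all $0\le f\le1$ in the domain of the form. Apply it to $P_tf$, for which $\nu_\Lambda|\nabla P_tf|^2\le1/t$, and take $L=2\log(20C|\Lambda|)$. ∎

## 6. Traps and failure of the spectral gap inequality

A *trap* consists of:

- a finitely supported configuration $x^*$ with $V_b(x^*)=0$ for all $b$;
- a nonempty set of *selected* real coordinates of the spins in $D$, where $D$ is the support of $x^*$ together with its neighbours;
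- a number $\delta\ge1/10$.

Let $\Delta(x)$ be the largest modulus of a selected coordinate of $x-x^*$. The *shell* is the set $\{\delta\le\Delta\le2\delta\}$. The *cost* and the *height* of the trap are
$$\kappa=\sum_{i\in D}\varphi(x_i^*)\ge|D|,\qquad h=\inf_{\text{shell}}\ \sum_{b\subset D}V_b .$$

**Lemma 6.1.** *For small $J$, every trap and every $\Lambda\supset D$ satisfy $\nu_\Lambda(\text{shell})\le e^{C\kappa-Jh}$. Moreover, there is an event $\mathcal G$, determined by the spins on the outer boundary $\partial D$, such that $\nu_\Lambda(\mathcal G)\ge9/10$ and*
$$\mathbb E^{D,\omega}(\Delta<\delta)\ge e^{-C\kappa}\qquad\text{for }\omega\in\mathcal G.$$

*Proof.* Let $\mathcal V=\sum_{b\cap D\ne\emptyset}V_b$, and let $\nu'$ be $\nu_\Lambda$ with these interactions removed. Then $\nu_\Lambda=e^{-J\mathcal V}\nu'/\nu'(e^{-J\mathcal V})$. By (3.3), $\nu'\mathcal V\le C|D|$. Jensen's inequality gives the first claim.

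Let $\mathcal G=\{\sum_{j\in\partial D}\langle\omega_j\rangle^r\le C|D|\}$, with $C$ chosen by (3.3) and Markov's inequality. Consider the set on which
$$|x_i-x_i^*|<\frac1{10}\prod_{j:\,|j-i|\le1}\langle x_j^*\rangle^{-r}\qquad\text{for all }i\in D.$$
It lies in $\{\Delta<\delta\}$ and has volume at least $e^{-C\kappa}$. On it, $V_b\le C$ for $b\subset D$, by the mean value theorem. For a bond from $D$ to $j\in\partial D$ we have $V_b\le C\langle\omega_j\rangle^r$, because $x^*$ vanishes at the inner endpoint. So $H^{D,\omega}\le C\kappa$ on this set when $\omega\in\mathcal G$. Finally, the normalization of $\mathbb E^{D,\omega}$ is at most $C^{|D|}$. ∎

To a trap we associate the function $g=\min\{1,(2-\Delta/\delta)_+\}$. Its gradient is at most $10$ in norm and vanishes off the shell.

A sequence of traps *escapes* if the largest selected coordinate of $x^*$ exceeds $2\delta$ by an amount tending to infinity. In that case (3.3) gives $\nu_\Lambda(g\ne0)\to0$, uniformly in $\Lambda$ and over translates.

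**Proposition 6.2.** *If there is an escaping sequence of traps with $h/\kappa\to\infty$, then for small $J$ the measure $\nu$ satisfies no spectral gap inequality. If moreover $r>p+2$ and the $n$-th trap satisfies*
$$\operatorname{diam}D\le Cn,\qquad\kappa\le Cn2^{np},\qquad h\ge c\,2^{n(r-2)}, \tag{6.1}$$
*then (2.3) holds for large cubes.*

*Proof.* By Lemmas 6.1 and 3.1, far enough along the sequence,
$$\nu(g=1)\ge e^{-C\kappa},\qquad\nu(g=0)\ge\tfrac12,\qquad\nu|\nabla g|^2\le100e^{C\kappa-Jh}.$$
So $\nu|\nabla g|^2/\operatorname{Var}_\nu g\to0$, which is the first claim.

Let $\Lambda$ be a large cube with $N$ sites. Take the largest $n$ with $n2^{np}\le c_1\log N$, where $c_1$ is so small that $e^{C\kappa}\le N^{1/4}$ in Lemma 6.1. Then
$$h\ge c(\log N/\log\log N)^\alpha,$$
and in particular $h/\log N\to\infty$.

Place $\lceil N^{1/2}\rceil$ translates of $D$ in $\Lambda$, at mutual distances at least two. Let $g_1,g_2,\dots$ be their functions, and put $f_k=\prod_{j\le k}(1-g_j)$.

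By Markov's inequality, with probability at least $4/5$ the event $\mathcal G$ occurs for at least half of the translates. Given the spins outside them, the translates are independent. Hence the last $f_k$ has mean at most $1/5+\exp(-N^{1/4}/2)$. Since $f_0=1$ and consecutive means differ by $o(1)$, some $f=f_k$ has mean $1/2+o(1)$.

The probabilities of the shells sum to at most $N^{5/4}e^{-Jh}=o(1)$, and off the shells $f\in\{0,1\}$. Thus
$$\operatorname{Var}_{\nu_\Lambda}f\ge\tfrac15,\qquad\nu_\Lambda|\nabla f|^2\le100N^{5/4}e^{-Jh}.$$
The spectral theorem gives $\operatorname{Var}_{\nu_\Lambda}P_tf\ge\operatorname{Var}_{\nu_\Lambda}f-2t\,\nu_\Lambda|\nabla f|^2$, and (2.3) follows. ∎

*Proof of Theorem 2.1(c).* Note that $r\ge6$. Call three of the spin coordinates $u,z,\zeta$, and set
$$\begin{aligned}W(x,x')={}&\big[(u'-2u)^2+(z'-z)^2\big]\big[z^2+(z'-\zeta')^2\big]\big[z'^2+(z-u)^2\big](z^2+z'^2)^{(r-6)/2},\\ P(x)={}&\zeta^{r-2}(u-1)^2 .\end{aligned} \tag{6.2}$$
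Take $V_1(x,x')=W(x,x')+P(x)$, and $V_k=0$ for $k\ge2$.

Index the sites of the first axis by integers, and let $M=2^n$. Define $x^*$ by
$$u_k=2^k,\quad z_k=M\quad(0\le k\le n),\qquad\zeta_0=M, \tag{6.3}$$
with all other coordinates zero. The second factor of $W$ vanishes on the bond $(-1,0)$, the third on $(n,n+1)$, and the first on every other bond in direction $e_1$. The term $P$ vanishes at every site.

Select $u_0,\dots,u_n$, $z_{-1},\dots,z_{n+1}$ and $\zeta_0$, and let $\delta=M/8$. For a configuration $x$, let $\varepsilon$ be the largest modulus among
$$u_0-1,\quad u_{k+1}-2u_k,\quad z_{k+1}-z_k\ \ (0\le k<n),\quad z_n-u_n,\quad z_0-\zeta_0,\quad z_{-1},\quad z_{n+1}.$$
If $\Delta\le M/4$, then $\zeta_0$, $z_0,\dots,z_n$, $z_0-z_{-1}$ and $z_n-z_{n+1}$ are all at least $M/2$. So (6.2) gives
$$\sum_{b\subset D}V_b\ge cM^{r-2}\varepsilon^2.$$
On the other hand, induction gives $|u_k-2^k|\le(2^{k+1}-1)\varepsilon$. Going back along the chain, $z_n,\dots,z_0$ and $\zeta_0$ are within $(2M+n+1)\varepsilon$ of $M$. Hence $\Delta\le3M\varepsilon$, and $\varepsilon\ge1/24$ on the shell.

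These traps therefore escape and satisfy (6.1). Since $r-2>p$, we have $h/\kappa\to\infty$, and Proposition 6.2 applies. ∎

## 7. Undecidability of the inequality

The only inhomogeneous term in (6.2) is $P$, and it acts only where $\zeta\ne0$. We now add homogeneous terms that make a large $\zeta$ expensive unless a white rectangle is attached to it.

A *label* is either a special symbol $*$, or a tile of $\mathcal T$ with some of its white sides marked. Let $\mathcal A$ be the set of labels. They obey the following rules.

- The label $*$ requires a right neighbour only. The admissible ones are the tiles whose left and bottom sides are marked.
- A tile requires a right neighbour unless its right side is marked. The admissible ones are the tiles that match it in colour and have the same top and bottom marks.
- A tile requires an upper neighbour unless its top side is marked. The admissible ones are the tiles that match it in colour and have the same left and right marks.

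A *patch* is a finite labelled subset of $\mathbb Z^2$, with $*$ at the origin, in which every required neighbour is present and admissible.

**Lemma 7.1.** *A patch exists if and only if $\mathcal T$ tiles a white rectangle. In that case there is a patch in which $*$ occurs only at the origin.*

*Proof.* Given a white rectangle, mark its outer sides and put its lower left tile at $e_1$.

Conversely, in a patch, move right from $e_1$ up to the first tile with a right mark. This gives a row whose tiles all have bottom marks and agree in their top marks. If the top marks are absent, all the sites above the row are present and inherit its left and right marks. They therefore form a matching row, whose tiles again agree in their top marks. As the patch is finite, we reach a row with top marks. The resulting rectangle has all its outer sides marked, hence white. ∎

*Proof of Theorem 2.2.* Let $m=|\mathcal A|+2$. Write $x=(u,z,(\xi^a)_{a\in\mathcal A})$ and $\zeta=\xi^*$. With $\lambda=2|\mathcal A|+1$, define for $k=1,2$
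$$Y_k(x,x')=\sum_a(\xi^a)^{r-2}\Big[\Big(\sum_{a'\in\mathcal A}\xi'^{a'}-\lambda\xi^a\Big)^2+\sum_{a'\text{ inadmissible}}(\xi'^{a'})^2\Big].$$
The outer sum is over the labels that require a neighbour in direction $e_k$. The last sum is over the labels that are not admissible as that neighbour of $a$. Set
$$V_1=W+P+Y_1,\qquad V_2=Y_2,\qquad V_k=0\quad(k\ge3).$$
These polynomials are computable from $\mathcal T$, have integer coefficients and satisfy (2.2).

*Part (b).* Take a patch with labels $a_i$ and with $*$ only at the origin. Complete the configuration (6.3) by setting $\xi_i^{a_i}=\lambda^{i_1+i_2}M$ on the patch. This does not change $u$, $z$ or $\zeta$, and $Y_1,Y_2$ vanish on every bond.

Keep the same selected coordinates and the same $\delta$. Since $Y_k\ge0$, the lower bound on the height is unchanged. Since the patch does not depend on $n$, the other two bounds in (6.1) still hold. Proposition 6.2 applies.

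*Part (a).* The polynomials $W,Y_1,Y_2$ are homogeneous of degree $r$, and
$$XP=(r-2)P+2\zeta^{r-2}u(u-1)\ge P-\tfrac12\zeta^{r-2}.$$
So $\psi=\zeta^{r-2}$ is a radial bound. We verify (C).

Let $x$ be finitely supported, and let $i$ be a site with $\zeta_i\ne0$. Give $i$ the label $a_i=*$. Give every other site $j$ of the quadrant $i+\mathbb Z_{\ge0}e_1+\mathbb Z_{\ge0}e_2$ a label $a_j$ that maximizes $|\xi_j^a|$. Put $M_j=|\xi_j^{a_j}|$.

When $a_j$ requires a neighbour in direction $e_k$, call the bond $(j,j+e_k)$ *good* if $Y_k(x_j,x_{j+e_k})<M_j^r$, and *bad* otherwise. Across a good bond,
$$\Big|\sum_{a'}\xi^{a'}_{j+e_k}\Big|>2|\mathcal A|M_j,\qquad|\xi^{a'}_{j+e_k}|<M_j\quad\text{for all inadmissible }a'.$$
Hence $M_{j+e_k}\ge2M_j$, and $a_{j+e_k}$ is admissible.

Every site $j$ reached from $i$ by following good bonds forward thus has $M_j\ge2^{|j-i|_1}|\zeta_i|>0$. So there are finitely many such sites. If no bad bond started at one of them, they would form a translate of a patch, which Lemma 7.1 excludes. Therefore
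$$\zeta_i^r\le\sum_{j\in\mathbb Z^d}\sum_{k=1,2}2^{-r|j-i|_1}\,Y_k(x_j,x_{j+e_k}).$$
Summing over $i$ gives $\sum_i\zeta_i^r\le C\sum_bV_b(x)$, where only bonds meeting the support of $x$ contribute. Since $\zeta^{r-2}\le\varepsilon\zeta^r+C_\varepsilon$ and $\varphi\ge1$, condition (C) holds. Proposition 5.1 applies.

The last assertion of the theorem follows from (a), (b) and Section 1.2. ∎

## 8. Example

*Proof of Theorem 2.3.* For $p\ge r-2$ the claim is Theorem 2.1(a). For the other claims we construct traps.

Take the perimeter of a lattice square of large side $\ell$ in the first two directions. It consists of two oriented paths of $2\ell$ bonds from the lower left corner to the upper right corner. Put the value $\ell$ at the lower left corner.

- Along the first path, add one $2\ell-1$ times and then double.
- Along the second path, double twice and then add one $2\ell-2$ times.

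Both paths end at $6\ell-2$. Set $x^*=0$ off the perimeter. Then (2.4) and (2.5) vanish on every bond, the nonzero spins lie in $[\ell,6\ell]$, and $\kappa\le C\ell^{p+1}$. Select the spins of the perimeter.

For a perimeter bond with spins $x,y$, let $\varepsilon_b=y-x-1$ or $\varepsilon_b=y-2x$, according to the operation used on it. Let $S=\sum_b|\varepsilon_b|$, and let $v$ be the deviation from $x^*$ at the lower left corner. The deviation at the upper right corner is $2v+O(S)$ by the first path and $4v+O(S)$ by the second. So $|v|\le CS$, and
$$\Delta^2\le CS^2\le C\ell\sum_b\varepsilon_b^2. \tag{8.1}$$

For (2.4) take $\delta=\ell/20$. When $\Delta\le2\delta$, on each perimeter bond the three linear factors other than $\varepsilon_b$ have modulus at least $c\ell$. So $V_b\ge c\ell^{r-2}\varepsilon_b^2$, and (8.1) gives $h\ge c\ell^{r-1}$. Hence $h/\kappa\to\infty$ if $p<r-2$.

For (2.5) take $\delta=1/10$. When $\Delta\le2\delta$, on each perimeter bond four of the linear factors other than $\varepsilon_b$ have modulus at least $c\ell$, and the fifth has modulus at least one. So $V_b\ge c\ell^8\varepsilon_b^2$, and (8.1) gives $h\ge c\ell^7$. Hence $h/\kappa\to\infty$ if $p<6$.

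Both sequences of traps escape, and Proposition 6.2 completes the proof. ∎
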